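# Comma Selection Can Walk Downhill on Smooth Functions—The Critical Smoothness Is the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A nonelitist evolution strategy (ES) accepts worse points, but with small steps it is expected to lose little fitness. This paper determines how smooth the fitness function must be for that expectation to hold. We study the $(1,\lambda)$-ES and its variant with weighted recombination on a convex body in $\mathbb R^n$, $n\ge2$, with isotropic light-tailed mutations (for example, Gaussian) and step sizes in $[\sigma,2\sigma]$. If the fitness has Hölder smoothness $\gamma\ge n$, any fixed loss of fitness away from the boundary takes $e^{\Omega(1/\sigma)}$ generations. For all $1<\gamma<n$ and $\beta>\gamma$, we construct a function of smoothness $\gamma$ on which the strategy, started near the global maximum, loses a fixed amount of fitness within $\sigma^{-\beta}$ generations, with probability tending to one as $\sigma\to0$. As an application, consider the $(1,\lambda)$-ES that mixes local steps of size $t^{-a}$ with uniform samples drawn with probability $1/t$. It converges for all $a>0$, on all functions of smoothness $\gamma$ with interior maximizers, if and only if $\gamma\ge n$.**

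***Index Terms*—Comma selection, critical values, evolution strategy, global convergence, satisfactory set, smoothness.**

## I. Introduction

Evolution strategies (ESs) with comma selection discard the parent in every generation. They can move to worse points, so a convergence proof must show that the losses do not add up. Leung, Duan, Xu, and Wong [1] treat this problem for a general class of nonelitist algorithms. They balance the rate at which a population enters a satisfactory set against the rate at which it is scattered out of it. Their last example is an ES whose mutation combines a rare global sample with a local step of shrinking radius. They state its convergence on a fixed grid of cells for every fitness function, and remark that the grid is not essential [1, Cor. 4.2 and Remark 4.3].

Two observations motivate the present study. First, if that mutation is read as a mixture, as in its analysis in [1], the conditions imposed there leave a copy of the best parent untouched in all but finitely many generations. The strategy is thus eventually elitist. Second, an ES in actual use perturbs every offspring, and its only protection is that the steps are small. This raises a question: *for which fitness functions are small steps enough to keep a satisfactory set?*

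Three lines of work bear on this question.

The martingale approach of Rudolph [2], [3] gives sufficient conditions for convergence of nonelitist strategies and verifies them for a class of convex functions. It requires expected progress in every generation, which is not available on general multimodal functions.

The analysis of step-size adaptation has established linear convergence on scaling-invariant functions [4] and near local optima [5]. Results for much wider classes of functions rely on elitism [6], or on a sufficient-decrease test added to the algorithm [7].

The dynamical systems approach treats a small-step algorithm as a perturbed gradient flow and uses Sard's theorem to find levels that the flow crosses in one direction only [8]. This needs about $n$ derivatives in dimension $n$. With fewer, Whitney [9] constructed a function that is not constant on an arc of critical points, and gradient flows can have chain recurrent points that are not critical [10]. These examples defeat a method of proof, but they supply no force that carries a randomized algorithm downhill. The counterexamples in [11], [12] concern particular trajectories of the deterministic subgradient method on nonsmooth functions.

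We show that the loss really occurs, with high probability and in polynomial time, at every smoothness below $n$. For $n\ge2$, isotropic light-tailed mutations, and step sizes in $[\sigma,2\sigma]$, the main points are the following.

- At smoothness $\gamma\ge n$, a fixed loss of fitness away from the boundary takes exponentially many generations in $1/\sigma$ (Theorem 3.1).
- At smoothness $1<\gamma<n$, for any $\beta>\gamma$, there is a single function on which the strategy descends from the global maximum within $\sigma^{-\beta}$ generations, for all small $\sigma$ (Theorem 3.2). For $\gamma\le2$ the exponent cannot be taken below $\gamma$.
- The same threshold governs convergence of the $(1,\lambda)$-ES with global samples, when every offspring is mutated and the maximizers are interior (Corollary 4.1).

For example, in dimension 100 the global maximum of a 99 times continuously differentiable function can repel the strategy at every sufficiently small step size.

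The first point is an application of the standard Sard argument. The second is the main contribution, and we know of no earlier result of its kind. Its construction borrows the nested packing from Whitney [9] and the sawtooth profile from Brownian ratchets [13].

Section II defines the strategies. Section III proves the two theorems on retention and loss. Section IV applies them to global convergence, and Section V concludes.

## II. The Evolution Strategy

### A. Optimization Problem

Let $n\ge2$, and let $\Omega\subset\mathbb R^n$ be compact and convex with nonempty interior. The problem is to maximize a fitness function $g$ on $\Omega$. Its maximum is denoted by $g^*$.

*Definition 2.1 (Smoothness):* For $\gamma>1$ write $\gamma=k+\vartheta$, with $k$ an integer and $0<\vartheta\le1$. The class $\mathcal H^\gamma$ consists of the restrictions to $\Omega$ of $C^k$ functions on $\mathbb R^n$ whose $k$th derivatives are locally $\vartheta$-Hölder. In particular, $\mathcal H^n=C^{n-1,1}$.

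A level $\ell<g^*$ is *interior* if $\{g\ge\ell\}$ lies in the interior of $\Omega$. If all maximizers are interior points, then all levels close to $g^*$ are interior.

### B. The Strategies

Fix $\lambda\ge2$ and weights $w_1\ge\dots\ge w_\lambda\ge0$ with sum one and $w_1>w_\lambda$. The mutation vector $Z$ has a rotation-invariant density, and $\mathbb Ee^{a|Z|}<\infty$ for every $a>0$. The standard Gaussian law and the uniform law on a ball are examples. Each generation uses fresh independent copies $Z_1,\dots,Z_\lambda$, and we put $Z^*=\max_i|Z_i|$. Let $\pi$ be the Euclidean projection onto $\Omega$.

*Definition 2.2 (Local ES):* The offspring of $X_t$ are $Y_i=\pi(X_t+\sigma_tZ_i)$. They are ranked by decreasing fitness, with ties broken by index, and
$$X_{t+1}=\sum_{i=1}^\lambda w_iY_{i:\lambda}.$$
The strategy runs *at scale $\sigma$* if every $\sigma_t$ lies in $[\sigma,2\sigma]$. Within this range, $\sigma_t$ may depend on the past.

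The choice $w_1=1$ gives the $(1,\lambda)$-ES.

*Definition 2.3 (Annealed ES):* Let $\sigma_t>0$ and $p_t\in(0,1]$ be deterministic sequences tending to zero, with $\sigma_t$ nonincreasing. Independently for each $i$, the offspring $Y_i$ is uniform on $\Omega$ with probability $p_t$ (*global*), and equals $\pi(X_t+\sigma_tZ_i)$ otherwise (*local*). The best offspring becomes $X_{t+1}$.

This is a single-parent, isotropic version of the scheme in [1, eq. (18)], with every offspring mutated.

### C. Convergence Definition

*Definition 2.4:* The annealed ES *converges on $g$* if $\mathbb P[g(X_t)>\ell]\to1$ for every $\ell<g^*$.

This is the convergence notion of [1], applied to the satisfactory sets $\{g>\ell\}$.

## III. Retention and Loss of Satisfactory Sets

### A. Drift Estimates

We will magnify small parts of the search space, so we need a description of the strategy that survives magnification.

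Let $U\subset\mathbb R^n$ be open and $G:U\to\mathbb R$. A *$\sigma$-walk for $(G,U)$* is an adapted process $\xi_t$ in $\mathbb R^n$ with the following properties.

1. The step size $\sigma_t\in[\sigma,2\sigma]$ is determined by the past, and $|\xi_{t+1}-\xi_t|\le2\sigma Z^*$.
2. If all trial points $\xi_t+\sigma_tZ_i$ lie in $U$, then $\xi_{t+1}$ is their weighted mean, ranked by $G$.

The local ES at scale $\sigma$ is a $\sigma$-walk for $(g,\operatorname{int}\Omega)$. A walk remains a walk if we restart it at a stopping time, shrink $U$, or compose $G$ with a strictly increasing function. All estimates below are uniform over walks.

*Lemma 3.1:* Given $c_0,L>0$, there is $\kappa\in(0,1)$, depending only on $c_0$, $L$, the weights, and the law of $Z$, such that $\mathbb Ee^{2\kappa LZ^*}\le2$ and the following holds. Let $K\subset U$ be compact and let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz. Suppose that $f$ and $G$ are $C^1$ near $K$, and that
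$$\nabla G\ne0,\qquad \nabla f\cdot\nabla G\ge c_0|\nabla G|\qquad\text{on }K. \tag{1}$$
Then, for all sufficiently small $\sigma$, every $\sigma$-walk for $(G,U)$ satisfies
$$\mathbb E\left[e^{-\kappa(f(\xi_{t+1})-f(\xi_t))/\sigma}\,\middle|\,\text{past}\right]\le1-\kappa^2\qquad\text{if }\xi_t\in K. \tag{2}$$

*Proof:* For a unit vector $e$, let $\bar Z_e=\sum_iw_iZ_{i:\lambda}$, where the $Z_i$ are ranked by decreasing $e\cdot Z_i$. By symmetry, $\mathbb E\bar Z_e=c_*e$ with $c_*$ independent of $e$. The expected order statistics are strictly decreasing and sum to zero, so the assumptions on the weights give $c_*>0$.

Let $x=\xi_t\in K$, $e=\nabla G(x)/|\nabla G(x)|$, and $z=(\sigma_t/\sigma)\nabla f(x)\cdot\bar Z_e$. Then $\mathbb Ez\ge c_*c_0$ and $|z|\le2LZ^*$. For small $\kappa$,
$$\mathbb Ee^{-\kappa z}\le1-\kappa c_*c_0+2\kappa^2L^2\,\mathbb E\big[(Z^*)^2e^{2\kappa LZ^*}\big]\le1-2\kappa^2 .$$

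The differences $e\cdot(Z_i-Z_j)$, $i\ne j$, have a continuous law that does not depend on $e$. Hence, with probability tending to one as $\sigma\to0$, uniformly on $K$, all trial points lie in $U$ and $G$ ranks them as $e\cdot Z_i$ does. It follows that $(f(\xi_{t+1})-f(x))/\sigma-z\to0$ in probability, uniformly. Both terms are bounded in absolute value by $2LZ^*$, so uniform integrability gives (2). □

The next lemma is a standard consequence of exponential drift (cf. [14]).

*Lemma 3.2:* In the setting of Lemma 3.1, the following hold for small $\sigma$.

a) Suppose that $f\ge\ell$ on a set $S$ and that $f(\xi_0)\ge\ell$. Let $\tau$ be the first exit time from $K\cup S$. For $d>0$,
$$\mathbb P[f(\xi_t)\le\ell-d\text{ for some }t\le\min(T,\tau)]\le(2T+1)e^{-\kappa d/\sigma}.$$

b) There is a constant $C$ such that the walk leaves $K$ within $C/\sigma$ steps with probability at least $1-e^{-1/\sigma}$.

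*Proof:* Put $F_t=e^{\kappa(\ell-f(\xi_t))/\sigma}$. The conditional mean of $F_{t+1}$ is at most $F_t$ when $\xi_t\in K$, and at most $2$ when $\xi_t\in S$. Thus $F_{\min(t,\tau)}+2(T-t)$, $0\le t\le T$, is a nonnegative supermartingale, and the maximal inequality gives a).

Iterating (2) bounds the probability of staying in $K$ for $T$ steps by $(1-\kappa^2)^T\exp(\kappa(\max_Kf-\min_Kf)/\sigma)$. This gives b). □

### B. Retention at Smoothness $n$

We use Bates' form of Sard's theorem [15]: for $n\ge2$, the critical values of a real $C^{n-1,1}$ function on $\mathbb R^n$ have Lebesgue measure zero.

*Theorem 3.1 (Retention):* Let $g\in\mathcal H^n$, and let $\ell_1<\ell_2$ be interior levels. There is $c>0$ such that, for small $\sigma$, the local ES at scale $\sigma$ with $g(X_0)\ge\ell_2$ satisfies
$$\mathbb P\big[g(X_t)>\ell_1\text{ for all }t\le e^{c/\sigma}\big]\ge1-e^{-c/\sigma}.$$

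*Proof:* The critical values of $g$ on $\{g\ge\ell_1\}$ form a compact null set. Choose an interval $[\ell-d,\ell]\subset(\ell_1,\ell_2)$, $d>0$, that avoids it. Apply Lemma 3.2a) with $G=g$, $f=g\circ\pi$, $K=\{\ell-d\le g\le\ell\}$, and $S=\{g\ge\ell\}$. Any $c<\kappa d/2$ will do. □

### C. A Fitness Function That Leads Downhill

*Theorem 3.2 (Loss):* Let $1<\gamma<n$ and $\beta>\gamma$, and fix $\lambda$, the weights, and the law of $Z$. There exist $g\in\mathcal H^\gamma$, interior levels $\ell_1<\ell_2$, and $c>0$ such that the local ES at scale $\sigma$ satisfies
$$\mathbb P\big[g(X_t)\le\ell_1\text{ for all }t\text{ with }\sigma^{-\beta}\le t\le e^{c/\sigma}\big]\to1\qquad(\sigma\to0),$$
uniformly over all starting points with $g(X_0)>\ell_2$.

The idea is that the difficulty of moving against selection depends on the distance covered, and not on the fitness lost. A long gentle ascent followed by a short cliff is therefore left over the cliff. We replace the cliff by a chain of many small copies of the same arrangement, and repeat this at all scales. Nearly $\theta^{-n}$ copies of size $\theta$ fit into the core, so each copy needs to drop by only about $\theta^n$. This is what makes the function smooth.

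We construct $g$ on $\mathbb R^n$ in four steps. Write $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$.

*Step 1 (Constants):* Choose $c_1,c_2>0$ such that
$$q_0=\mathbb P[\text{the first coordinate of }Z\text{ is at least }c_1,\ |Z|\le c_2]^\lambda>0 .$$
Let $\kappa_0$ be the constant of Lemma 3.1 for $c_0=1/3$ and $L=2$. Set
$$C_1=1+(1+3/c_1)\ln(1/q_0),\qquad R=3+(C_1+2)/\kappa_0,\qquad r=2R+5,\qquad\delta=1/100 .$$
Let $N$ be the open ball of radius $r$ about the origin. Call $I=\{|u|\le1,\ |y|\le1\}$ the *core*.

*Step 2 (One cliff):* Choose a smooth $h:\mathbb R\to\mathbb R$ such that:

- $h'>0$ on $(-\infty,-1/2]\cup[1/2,r]$, and $|h'|\le1/2$ on $[-1,1]$;
- $0\le h\le4\delta$ on $[-r,r]$, $h(-r)\ge3\delta$, and $h\le\delta$ on $[1/2,\infty)$;
- $h$ has exactly one critical point in $[1/2,\infty)$, and $h(u)\to-\infty$ as $|u|\to\infty$.

Put $\eta=(h(2)-h(1))/2>0$. Choose a smooth nonincreasing function $b$ equal to $1$ on $(-\infty,1]$ and to $\eta/(R+3)^2$ on $[2,\infty)$. Choose $\rho\in(0,1]$ with $2\rho\le h'$ on $[-R,-1]\cup[1,2]$. Define
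$$P(u,y)=h(u)-b(u)|y|^2,\qquad v(u,y)=u-\sqrt{|y|^2+\rho^2},$$
and define the *chamber* and its *exit* by
$$D=\{u\le2,\ v\ge-R\},\qquad E=\{2<u\le3,\ v\ge-R\}.$$
The chamber is compact and contains $I$. Its closed 1-neighborhood and $E$ lie in $N$. The function $v$ is 2-Lipschitz, and $v\ge-3$ on $I$. Since $|y|\le R+3$ on $E$,
$$P\ge h(1)+\eta\qquad\text{on }E. \tag{3}$$

We also have
$$\nabla P\neq0,\qquad\nabla v\cdot\nabla P\ge\tfrac13|\nabla P|\qquad\text{on }D\setminus\operatorname{int}I. \tag{4}$$
Indeed, if $|u|\le1\le|y|$, then $\nabla v\cdot\nabla P\ge\sqrt2|y|-\frac12\ge\frac13(\frac12+2|y|)\ge\frac13|\nabla P|$. If $|u|\ge1$, then $\partial_uP\ge h'(u)\ge2\rho$ and
$$\nabla v\cdot\nabla P=\partial_uP+|\nabla_yP|\,\frac{|y|}{\sqrt{|y|^2+\rho^2}}.$$
This is at least $|\nabla P|/\sqrt2$ when $|y|\ge\rho$. It is so also when $|y|<\rho$, because then $|\nabla_yP|\le2\rho\le\partial_uP$.

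*Step 3 (A straight chain of cliffs):* Fix $\gamma<\gamma'<\min(\beta,n)$ and $\gamma'<\beta_0<\beta$. For a large integer $m$, put
$$M=\lceil m^{\gamma'}\rceil,\qquad\alpha=\frac3M,\qquad\zeta=\frac1{4rM},\qquad\theta=\frac1{4rm\sqrt n}.$$
For large $m$,
$$\alpha<\theta^\gamma,\qquad\theta^{-1}\le6M\le\theta^{-\beta_0}. \tag{5}$$
For $1\le i\le M$ let $u_i=-\frac12+(i-\frac12)/M$, $x_i=(u_i,0)$, and $J_i=[u_i-r\zeta,u_i+r\zeta]$. These intervals are disjoint and lie in $(-1/2,1/2)$.

Choose a smooth function $H$ equal to $h$ for $|u|\ge3/4$, of the form
$$H(u)=h_i+\alpha h((u-u_i)/\zeta)\qquad\text{on }J_i$$
with constants $h_i$, and with $H'>0$ on the rest of $[-1,1]$. This is possible because the $J_i$ together give a net drop $3(h(-r)-h(r))\ge6\delta$, while the required drop $h(-3/4)-h(3/4)$ is at most $4\delta$. We distribute the surplus as equal rises over the $M+1$ remaining subintervals of $[-3/4,3/4]$. Then $H$ stays within $O(1/M)$ of $[0,4\delta]$ on $[-1,1]$, so $|H-h|\le5\delta$ for large $m$.

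Choose a smooth $B$ with $0<B\le\max(1,\alpha\zeta^{-2})$, equal to $1$ for $|u|\ge3/4$ and to $\alpha\zeta^{-2}b((u-u_i)/\zeta)$ on $J_i$. Take smooth functions $\chi_1,\chi_2:[0,\infty)\to[0,1]$ such that:

- $\chi_1=1$ on $[0,r^2\zeta^2]$ and $\chi_1=0$ beyond $2r^2\zeta^2$;
- $\chi_2=0$ on $[0,1/4]$, $\chi_2=1$ beyond $1/2$, and $0\le\chi_2'\le5$.

For $|u|\le1$ define
$$\epsilon(u)=H(u)-h(u)-(B(u)-1)\int_0^\infty\chi_1,$$
$$\psi(u,s)=s+(B(u)-1)\int_0^s\chi_1+\epsilon(u)\chi_2(s).$$
For large $m$ we have $|\epsilon|\le5\delta+2r^2\max(\zeta^2,\alpha)<1/5$, and the supports of $\chi_1$ and $\chi_2'$ are disjoint. Hence $\partial_s\psi>0$. We now fix such an $m$.

Put $Q_0(u,y)=H(u)-\psi(u,|y|^2)$ for $|u|\le1$, and $Q_0=P$ elsewhere. The formulas give the following properties.

- $Q_0$ is smooth, and equals $P$ if $|u|\ge3/4$ or $|y|^2\ge1/2$.
- $Q_0(x_i+\zeta x)=h_i+\alpha P(x)$ for $|x|\le r$.
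- $Q_0$ has negative derivative in $|y|$ off the axis. In particular, $Q_0(u,y)\le H(u)$.
- All critical points of $Q_0$ in $N$ lie in the interiors of the sets $x_i+\zeta I$.

*Step 4 (Folding and iterating):* Divide the cube of side $1/\sqrt n$ centered at the origin into $m^n$ equal cells. Let $z_1,\dots,z_M$ be the centers of $M$ of them, and put $A_i(x)=z_i+\theta x$. The closed balls $A_i(\overline N)$ are disjoint and lie in the open unit ball.

There is a diffeomorphism $\Phi$ of $\mathbb R^n$, compactly supported in the open unit ball, with
$$\Phi(x_i+\zeta x)=A_i(x)\qquad\text{for }|x|\le r,\ 1\le i\le M.$$
To see this, shrink the balls $x_i+\zeta\overline N$ about their centers. Move them by translations to the points $z_i$ without collisions, which is possible since $n\ge2$, and expand them to radius $r\theta$. An isotopy of a compact submanifold in an open set extends to a compactly supported ambient isotopy [16, Ch. 8, Th. 1.3]. Its final map is $\Phi$.

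Put $Q=Q_0\circ\Phi^{-1}$ and $\varphi=Q-P$. Then $\varphi$ is smooth, with compact support in $\operatorname{int}I$. Define
$$g=P+\sum_{k=0}^\infty\alpha^k\sum_{i_1,\dots,i_k}\varphi\circ(A_{i_1}\circ\dots\circ A_{i_k})^{-1}. \tag{6}$$
Write $I_i=A_i(I)$ and $E_i=A_i(E)$.

*Lemma 3.3:* The function $g$ has smoothness $\gamma$ and satisfies the following.

a) $g=P$ near the complement of $\operatorname{int}I$, and $g=Q$ near the complement of $\bigcup_i\operatorname{int}I_i$.

b) $g\circ A_i=h_i+\alpha g$ on $N$.

c) $\nabla Q\ne0$ on $K_1=D\setminus\bigcup_i\operatorname{int}I_i$.

d) For each $i$ there is a Lipschitz function $f_i$ on $\mathbb R^n$ such that $f_i\ge\alpha\eta$ on $E_i$, $f_i=0$ on $I_1\cup\dots\cup I_i$, and $f_i-Q$ is constant on $N\cap\{f_i>0\}$.

*Proof:* For each $k$, the summands in (6) have disjoint supports. The $j$th derivatives of the $k$th term are therefore $O(\alpha^k\theta^{-jk})$. By interpolation, its Hölder norm of order $\gamma$ is $O(\alpha^k\theta^{-\gamma k})$, which is summable by (5).

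The function $g-P$ has compact support in $\operatorname{int}I$, and (6) gives
$$g=Q+\alpha\sum_i(g-P)\circ A_i^{-1}.$$
This proves a). It also proves b), because $Q\circ A_i=h_i+\alpha P$ on $N$. Part c) follows from the last property in Step 3.

For d), define $f_i\circ\Phi$ to be $(Q_0-H(u_i+\zeta))^+$ on $\{u>u_i+\zeta\}$ and zero elsewhere. This function is locally Lipschitz, because $Q_0\le H(u_i+\zeta)$ on the separating hyperplane. It vanishes on $x_j+\zeta I$ for $j\le i$. Since $H(u_i+\zeta)=h_i+\alpha h(1)$, inequality (3) shows that it is at least $\alpha\eta$ on $x_i+\zeta E$. Finally, multiply $f_i$ by a smooth cutoff equal to one on $N$. □

### D. Proof of the Loss Theorem

In the next two lemmas, a walk means a $\sigma$-walk for $(g,N)$, and $\tau$ is its first exit time from $D$.

*Lemma 3.4 (One chamber):*

a) As $\sigma\to0$, $\mathbb P[\tau>e^{C_1/\sigma}]\to0$, uniformly over walks started in $D$.

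b) For small $\sigma$ and every $T\ge1$, a walk started in $I$ satisfies
$$\mathbb P[\tau\le T,\ \xi_\tau\notin E]\le4Te^{-(C_1+2)/\sigma}.$$

*Proof:* By (4) and Lemma 3.3a), Lemma 3.2 applies to $f=v$ and $K=D\setminus\operatorname{int}I$, with the constant $\kappa_0$.

a) With probability at least $1/2$, the walk enters $I$ or leaves $D$ within $O(1/\sigma)$ steps. At any point of $D$, with probability $q_0$, all $Z_i$ have first coordinate at least $c_1$ and norm at most $c_2$. For small $\sigma$, the coordinate $u$ then increases by at least $c_1\sigma$, whatever the ranking. Starting from $I$, a run of $\lfloor3/(c_1\sigma)\rfloor+1$ such steps forces an exit from $D$. For $\sigma\le1$, this run has probability at least $e^{-(C_1-1)/\sigma}$.

Thus every period of $O(1/\sigma)$ steps produces an exit with conditional probability at least $\frac12e^{-(C_1-1)/\sigma}$. Since $\sigma e^{1/\sigma}\to\infty$, a) follows.

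b) Apply Lemma 3.2a) with $S=I$, $\ell=-3$, and $d=R-3$. The probability that $v(\xi_t)\le-R$ for some $t\le\min(T,\tau)$ is at most $(2T+1)e^{-(C_1+2)/\sigma}$. Since $Z^*$ has all exponential moments, for small $\sigma$ a given step is longer than $1$ with probability at most $e^{-(C_1+2)/\sigma}$. If neither event occurs, an exit by time $T$ is through $E$. □

Lemma 3.4 ignores what lies inside the core, and gives only an exponential exit time. We now use that bound only for copies whose size is comparable to $\sigma$.

*Lemma 3.5 (Polynomial exit time):* Let $q=(6M)^{-2}$. There are constants $C$ and $\sigma_0$, and integers $T(\sigma)\le C\sigma^{-\beta_0}$, such that every walk with $\sigma\le\sigma_0$ started in $D$ satisfies $\mathbb P[\tau>T(\sigma)]\le q$.

*Proof:* The constant $\sigma_0\le1$ will be taken small, after all the choices made above. Write $\sigma=\theta^k\sigma'$ with $\sigma'\in(\theta\sigma_0,\sigma_0]$, and set
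$$T(\sigma)=(6M)^k\lceil e^{C_1/\sigma'}\rceil .$$
By (5), $(6M)^k\le\sigma^{-\beta_0}$. This gives the required bound on $T(\sigma)$. For small $\sigma_0$ it also gives
$$4T(\sigma)e^{-(C_1+2)/\sigma}\le8\sigma^{-\beta_0}e^{-2/\sigma}\le q\qquad(\sigma\le\sigma_0). \tag{7}$$

We use induction on $k$. The case $k=0$ is Lemma 3.4a). Let $k\ge1$ and $T'=T(\sigma/\theta)$. We divide the motion into climbs and crossings.

A *climb* lasts until the walk leaves $K_1$. By Lemma 3.3a) and c), Lemma 3.2b) applies on $K_1$ with $G=Q$ and with $f$ equal to $Q$ times a cutoff. So, except with probability $q$, a climb takes at most $C_2/\sigma$ steps, where $C_2$ does not depend on $\sigma_0$. By (5), for small $\sigma_0$,
$$\frac{C_2}\sigma\le(6M)^{k-1}\frac{C_2}{\theta\sigma'}\le T'.$$
A climb ends outside $D$ or in some $I_j$.

Suppose that a climb starts in $E_i$. Apply Lemma 3.2a) with $f=f_i$, $K=K_1\cap\{f_i\ge\alpha\eta/2\}$, $S=\emptyset$, $\ell=\alpha\eta$, and $d=\alpha\eta/2$. Except with a further probability $q$, the function $f_i$ stays above $\alpha\eta/2$ up to and including the end of the climb. By Lemma 3.3d), the climb then ends outside $D$ or in some $I_j$ with $j>i$.

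A *crossing* starts in some $I_i$ and lasts until the walk leaves $A_i(D)$. By Lemma 3.3b), $A_i^{-1}(\xi_t)$ is a $(\sigma/\theta)$-walk for $(g,N)$, started in $I$. Apply the induction hypothesis, Lemma 3.4b), and (7) at scale $\sigma/\theta$. They show that, except with probability $2q$, the crossing takes at most $T'$ steps and ends in $E_i$.

Starting anywhere in $D$, alternate climbs and crossings. As long as no exceptional event occurs, the indices of the crossings strictly increase. The walk therefore leaves $D$ after at most $M+1$ climbs and $M$ crossings. Hence
$$\mathbb P[\tau>3MT']\le(2M+1)\,2q\le6Mq .$$
This bound holds from every point of $D$, including any point reached after an exceptional event. Applying it twice gives
$$\mathbb P[\tau>6MT']\le(6Mq)^2=q.$$
Since $6MT'=T(\sigma)$, the induction is complete. □

*Proof of Theorem 3.2:* The set $\overline N\cup\{g\ge h(1)\}$ is compact. After a translation and dilation, we may assume that it lies in $\operatorname{int}\Omega$. This changes $\sigma$ by a constant factor, which is harmless because $\beta>\gamma$ is arbitrary.

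Set $\ell_1=\delta$ and $\ell_2=h(-1)\ge3\delta$. Outside $I$ we have $g=P\le\ell_2$. Also, $g(u,0)=h(u)>\ell_2$ for $u$ slightly larger than $-1$. So $\{g>\ell_2\}$ is a nonempty subset of $I$, and both levels are interior.

Let $X_0\in I$. Repeated use of Lemma 3.5 gives
$$\mathbb P[\tau>\sigma^{-\beta}]\le q^{\lfloor\sigma^{-\beta}/T(\sigma)\rfloor}\to0,$$
because $\beta_0<\beta$. By Lemma 3.4b), the exit is through $E$ with probability tending to one.

It remains to show that the strategy stays low. Let $f=(P-h(1))^+$ on $\{u>1\}$ and $f=0$ elsewhere. This function is Lipschitz with compact support, and $f\ge\eta$ on $E$ by (3). On $\{f>0\}$ we have $g=P\le\ell_1$. The only critical point of $P$ in that set has $f\ge2\eta$.

Apply Lemma 3.2a) with $K=\{\eta/2\le f\le\eta\}$, $S=\{f\ge\eta\}$, $\ell=\eta$, and $d=\eta/2$. For small $c>0$, the strategy remains in $\{f>0\}$ for a further $e^{c/\sigma}$ generations with probability tending to one. □

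For $\gamma\le2$, the exponent in Theorem 3.2 cannot be taken below $\gamma$.

*Proposition 3.1:* Let $g\in\mathcal H^\gamma$ with $1<\gamma\le2$, and let $\ell$ be an interior level. There is $C$ such that, for small $\sigma$, the local ES at scale $\sigma$ started at a maximizer satisfies
$$\mathbb P[g(X_t)\le\ell\text{ for some }t\le T]\le CT\sigma^\gamma .$$

*Proof:* Let $X_t=x$ with $g(x)\ge\ell$. We have $\mathbb EZ=0$, and the projection acts with exponentially small probability. Taylor's formula therefore gives
$$\mathbb Eg(Y_i)\ge g(x)-O(\sigma^\gamma) \tag{8}$$
for each unranked offspring. It also gives
$$g(X_{t+1})\ge\sum_iw_ig(Y_{i:\lambda})-O((\sigma Z^*)^\gamma).$$
The weighted sum is at least the plain average. Thus the nonnegative quantity $g^*-g(X_t)$ starts at zero and grows by $O(\sigma^\gamma)$ per step in expectation, until $g(X_t)\le\ell$. Optional stopping and Markov's inequality finish the proof. □

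*Remark 3.1:* Two features of the construction keep the time polynomial. The constants governing a chamber are fixed before $M$, so the folding map may distort distances arbitrarily between the copies. Also, the folded chain has no critical point outside the small cores. An error therefore costs only a repeated attempt, and a second attempt at every scale changes the exponent very little when $M$ is large.

## IV. Applications to Global Convergence

We now let the step size tend to zero and add global samples.

*Theorem 4.1:* Consider the annealed ES of Definition 2.3, on functions whose maximizers are all interior points.

a) If $\sum_tp_t=\infty$ and $\sigma_t\ln(1/p_t)\to0$, it converges on every $g\in\mathcal H^n$.

b) Let $1<\gamma<n$ and $\beta>\gamma$. There is a function $g\in\mathcal H^\gamma$ on which it fails to converge for every schedule with $\sum_t\sigma_t^\beta=\infty$ and $p_t=O(\sigma_t^\beta)$.

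c) Let $1<\gamma\le2$. If $\sum_tp_t=\infty$ and $\sigma_t^\gamma=o(p_t)$, it converges on every $g\in\mathcal H^\gamma$.

*Proof:* a) As in Theorem 3.1, choose an interval $[\ell-d,\ell]$ of regular interior levels, arbitrarily close to $g^*$. Let $\kappa$ be the corresponding constant of Lemma 3.1, and let $V>0$ be the relative volume of $\{g\ge\ell\}$. Define
$$F_t(x)=\min\{1,\ e^{-\kappa(g(x)-\ell+d)/\sigma_t}\}.$$
Since $\sigma_t$ is nonincreasing, $F_{t+1}\le F_t$. We bound the mean of $F_t(X_{t+1})$, given $X_t=x$, in three cases.

- If $g(x)<\ell-d$, then $F_t(x)=1$. The first offspring is global and lands in $\{g\ge\ell\}$ with probability $Vp_t$. The mean is at most $1-Vp_t+e^{-\kappa d/\sigma_t}$.
- If $g(x)>\ell$, any local offspring bounds the loss by $L\sigma_tZ^*$, where $L$ is the Lipschitz constant of $g$. All offspring are global with probability $p_t^\lambda$. The mean is at most $2e^{-\kappa d/\sigma_t}+p_t^\lambda$.
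- Otherwise, use (2) when all offspring are local, and the Lipschitz bound when only some are. The mean is at most $(1-\kappa^2+2\lambda p_t)F_t(x)+p_t^\lambda$.

The assumptions give $e^{-\kappa d/\sigma_t}+p_t^\lambda=o(p_t)$. For large $t$, therefore,
$$\mathbb EF_{t+1}(X_{t+1})\le(1-Vp_t)\,\mathbb EF_t(X_t)+o(p_t).$$
Since $\sum_tp_t=\infty$, this forces $\mathbb EF_t(X_t)\to0$, as in [1, Lemma 3.1]. Finally, $\mathbb P[g(X_t)\le\ell-d]\le\mathbb EF_t(X_t)$.

b) Take $g$ from Theorem 3.2, with $w_1=1$ and an exponent $\beta'\in(\gamma,\beta)$. The times at which $\sigma_t\in[2^{-j},2^{1-j})$ are consecutive. For infinitely many $j$ there are at least $2^{j\beta'}+1$ of them, since otherwise $\sum_t\sigma_t^\beta<\infty$.

For such $j$, take a window of $\lceil2^{j\beta'}\rceil$ of these generations. A global offspring occurs in the window with probability $O(2^{j(\beta'-\beta)})\to0$. If none occurs, the algorithm is a local ES at scale $2^{-j}$.

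Suppose that the algorithm converged. Then the fitness at the start of the window would exceed $\ell_2$ with probability tending to one. By Theorem 3.2, the fitness at its end would be at most $\ell_1$ with probability tending to one. This contradicts convergence.

c) Fix an interior level $\ell$ and put $F=\min(g^*-g,\ g^*-\ell)$. By (8), a local offspring of $x$ has mean $F$-value at most $F(x)+O(\sigma_t^\gamma)$. This bound is trivial when $g(x)<\ell$.

Given $\varepsilon>0$, let $V>0$ be the relative volume of $\{F<\varepsilon\}$. Condition on which offspring are global and on their positions. This gives
$$\mathbb EF(X_{t+1})\le(1-Vp_t)\,\mathbb EF(X_t)+Vp_t\varepsilon+O(\sigma_t^\gamma+p_t^\lambda).$$
Hence $\limsup_t\mathbb EF(X_t)\le\varepsilon$, and $\varepsilon$ is arbitrary. □

*Corollary 4.1 (Critical smoothness):* Let $\gamma>1$, $p_t=1/t$, and $\sigma_t=t^{-a}$ with $a>0$. Consider the functions in $\mathcal H^\gamma$ whose maximizers are all interior points.

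- If $\gamma\ge n$, the annealed ES converges on all of them, for every $a$.
- If $\gamma<n$ and $a<1/\gamma$, it fails on at least one of them.
- If $\gamma\le2$ and $a>1/\gamma$, it converges on all of them.

*Proof:* Apply the three parts of Theorem 4.1, with $\beta=1/a$ in part b). □

*Remark 4.1:* In the plane, Corollary 4.1 decides every pair $(\gamma,a)$ with $\gamma>1$, except those with $a=1/\gamma$ and $\gamma<2$. In every dimension, the failure is due to comma selection alone. The elitist version of the algorithm converges on every continuous function whenever $\sum_tp_t=\infty$, because its global samples eventually hit each set $\{g>\ell\}$ and it never leaves that set.

## V. Conclusion

We have determined the smoothness at which small isotropic, light-tailed steps can replace elitism in dimension $n\ge2$. For $C^{n-1,1}$ functions, a fixed loss of fitness away from the boundary takes exponential time. At every lower Hölder smoothness, it can occur in polynomial time, starting from the global maximum. Rare global samples then need not make the $(1,\lambda)$-ES converge. The hypothesis in Sard's theorem thus marks a real change in the behavior of the algorithm.

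The following questions remain open.

- For $2<\gamma<n$, we prove only an upper bound on the exponent of the fastest descent. Its exact value is unknown.
- Theorem 3.2 allows the step size to adapt only within a factor of two. It does not cover self-adaptation or cumulative step-size adaptation over many scales.
- The strategies studied here carry one point from each generation to the next. The $(\mu,\lambda)$-ES with several parents and no recombination would need a drift estimate for the whole population.

## References

[1] K.-S. Leung, Q.-H. Duan, Z.-B. Xu, and C. K. Wong, "A new model of simulated evolutionary computation—Convergence analysis and specifications," *IEEE Trans. Evol. Comput.*, vol. 5, no. 1, pp. 3–16, 2001.

[2] G. Rudolph, "Convergence of non-elitist strategies," in *Proc. 1st IEEE Conf. Evolutionary Computation*, 1994, pp. 63–66.

[3] G. Rudolph, "Convergence rates of evolutionary algorithms for a class of convex objective functions," *Contr. Cybern.*, vol. 26, no. 3, pp. 375–390, 1997.

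[4] C. Touré, A. Auger, and N. Hansen, "Global linear convergence of evolution strategies with recombination on scaling-invariant functions," arXiv:2107.08847, 2021.

[5] A. Gissler, "Linear convergence of evolution strategies to local minima by coupling with quadratic models," arXiv:2611.32263, 2026.

[6] T. Glasmachers, "Global convergence of the (1+1) evolution strategy," arXiv:1706.02887, 2017.

[7] Y. Diouane, S. Gratton, and L. N. Vicente, "Globally convergent evolution strategies," *Math. Program.*, vol. 152, pp. 467–490, 2015.

[8] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Berlin: Springer, 1999, pp. 1–68.

[9] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, pp. 514–517, 1935.

[10] M. Hurley, "Chain recurrence, semiflows, and gradients," *J. Dynam. Differential Equations*, vol. 7, pp. 437–456, 1995.

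[11] A. Daniilidis and D. Drusvyatskiy, "Pathological subgradient dynamics," *SIAM J. Optim.*, vol. 30, pp. 1327–1338, 2020.

[12] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," *Math. Oper. Res.*, vol. 47, pp. 3184–3206, 2022.

[13] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, pp. 57–265, 2002.

[14] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.

[15] S. M. Bates, "Toward a precise smoothness hypothesis in Sard's theorem," *Proc. Amer. Math. Soc.*, vol. 117, pp. 279–283, 1993.

[16] M. W. Hirsch, *Differential Topology*. New York: Springer, 1976.
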